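# Sharp limits of well-conditioned block-splitting preconditioners for indefinite least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact block-splitting preconditioners IBS1–IBS4 of Kaveh Shaldehi and Khojasteh Salkuyeh replace the Gram matrix $P=A_1^TA_1$ of an indefinite least squares problem by a well-conditioned matrix $\hat P$. We determine how few GMRES steps this idea can guarantee. Suppose that $\kappa^{-1}I\preceq P\preceq I$ and $A_2^TA_2\preceq(1-\gamma)P$. Let $\hat P$ be any positive definite matrix of condition number at most $K$, chosen from $A_1$ without knowledge of $A_2$. We fix $K>1$ and $0<\gamma<1$, take $\kappa$ large and the tolerance $\varepsilon\le1/\kappa$, leave the dimension unrestricted, and assume exact arithmetic and exact solves with $\hat P$. For IBS2 and IBS4, the best worst-case number of steps has order $\kappa^\rho\log(1/\varepsilon)$. The exponent is $1/2$ if $K\gamma\le1$. Otherwise it is smaller than $1/2$ and is given by one scalar equation. The same law holds for IBS1 and IBS3 if the stationary iteration is required to converge. Without that requirement, their count drops to order $\log\kappa\,\log(1/\varepsilon)$. The main step is to prove that a geometric sequence of intervals gives the extremal exponent in a problem for Green functions.

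*Keywords:* Indefinite least squares problem, Block-splitting preconditioner, GMRES, Lower bound, Green function.

## 1. Introduction

We first fix the notation. The Euclidean and spectral norms are written $\|\cdot\|$. The spectrum of $X$ is $\sigma(X)$, and $\operatorname{cond}(X)=\|X\|\|X^{-1}\|$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite, and SPD stands for symmetric positive definite. A semicolon stacks blocks vertically. Once the parameters $K$ and $\gamma$ have been introduced, $c$, $C$ and $\kappa_0$ denote positive constants that depend only on them and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

We consider the indefinite least squares (ILS) problem
$$
\min_{x\in\mathbb R^n}\ \|b_1-A_1x\|^2-\|b_2-A_2x\|^2,\qquad A_1\in\mathbb R^{p\times n},\quad A_2\in\mathbb R^{q\times n}.
$$
Put $P=A_1^TA_1$, $Q=A_2^TA_2$, $S=P-Q$ and $b=(b_1;b_2)$. There is a unique minimizer exactly when $S$ is SPD.

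A stable direct method was given by Chandrasekaran, Gu and Sayed [3]. For large problems, Xin and Meng [20] applied GMRES to
$$
\mathcal A\mathbf x=\begin{pmatrix}I&A_1&0\\0&P&A_2^T\\0&A_2&I\end{pmatrix}\begin{pmatrix}\delta_1\\x\\\delta_2\end{pmatrix}=\begin{pmatrix}b_1\\A_1^Tb_1\\b_2\end{pmatrix}=\tilde b \tag{1}
$$
with three block-splitting preconditioners. Li, Xin and Meng [17] added a fourth. Parameterized versions appear in [9, 15], and regularized splittings in [14, 16].

The preconditioners of [17, 20] require solves with $P$, which may be ill-conditioned. Kaveh Shaldehi and Khojasteh Salkuyeh [11] therefore replace $P$ by a well-conditioned SPD matrix $\hat P$. Their preconditioners IBS1–IBS4 are
$$
\mathcal M_1=\begin{pmatrix}I&0&0\\0&\hat P&0\\0&0&I\end{pmatrix},\quad
\mathcal M_2=\begin{pmatrix}I&0&0\\0&\hat P&A_2^T\\0&0&I\end{pmatrix},\quad
\mathcal M_3=\begin{pmatrix}I&A_1&0\\0&\hat P&0\\0&0&I\end{pmatrix},\quad
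\mathcal M_4=\begin{pmatrix}I&A_1&0\\0&\hat P&A_2^T\\0&0&I\end{pmatrix}.
$$
They give conditions under which the stationary iterations converge, that is, under which $\sigma(\mathcal M_i^{-1}\mathcal A)$ lies in the disc $|\mu-1|<1$. They bound the number of GMRES steps by $n+q+1$ and recommend $\hat P=\alpha I+P$. In their experiments IBS2 and IBS4 are the fastest.

We ask what the best well-conditioned $\hat P$ can achieve. Fix $K>1$ and $0<\gamma<1$, and put $\beta=1-\gamma$. We call $A_1$, $\hat P$ and $A_2$ *admissible* if, respectively,
$$
\kappa^{-1}I\preceq P\preceq I,\qquad \hat P\text{ is SPD with }\operatorname{cond}(\hat P)\le K,\qquad Q\preceq\beta P .
$$
The last condition reads $S\succeq\gamma P$, so $\gamma$ quantifies unique solvability.

Apply full GMRES to (1) with right preconditioner $\mathcal M_i$ and zero initial guess. As in the theory of [11], the arithmetic and the solves with $\hat P$ are exact. Let $\mathrm{RES}_k=\|\tilde b-\mathcal A\mathbf x_k\|/\|\tilde b\|$, and define
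$$
N_i=\sup_{A_1}\ \inf_{\hat P}\ \sup_{A_2,\ b\ne0}\ \min\{k:\mathrm{RES}_k\le\varepsilon\},
$$
where the matrices are admissible and of arbitrary size. Thus $\hat P$ may depend in any way on $A_1$ and on the parameters, and it need not commute with $P$. Like the choice in [11], it does not depend on $A_2$ or $b$.

We define $N_i^{\rm conv}$ in the same way, allowing only those $\hat P$ for which the $i$th stationary iteration converges for every admissible $A_2$. In $N_i^{\rm shift}$ we allow only admissible matrices $\hat P=\alpha I+P$ with $\alpha>0$. For $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/\kappa$, we prove matching upper and lower bounds of the following orders.

| | $N_i^{\rm shift}$ | $N_i^{\rm conv}$ | $N_i$ |
|---|---|---|---|
| IBS2, IBS4 | $\kappa^{1/2}\log(1/\varepsilon)$ | $\kappa^{\rho}\log(1/\varepsilon)$ | $\kappa^{\rho}\log(1/\varepsilon)$ |
| IBS1, IBS3 | $\kappa^{1/2}\log(1/\varepsilon)$ | $\kappa^{\rho}\log(1/\varepsilon)$ | $\log\kappa\,\log(1/\varepsilon)$ |

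Here $\rho=1/2$ if $K\gamma\le1$. If $K\gamma>1$, then $0<\rho<1/2$, and $\rho$ is given by (8) and (9). An admissible $\hat P$ changes the ratio of the extreme eigenvalues by at most the factor $K$. Nevertheless, it can lower the exponent by opening gaps in the spectrum.

The use of Green functions for Krylov methods is classical [5]. The effect of prescribed spectral gaps is studied in [10] and, with lower bounds, in [12]. Exponents governed by an angular gap appear in [4]. In those analyses the spectral set is given, whereas here we must minimize over all the sets that a preconditioner can produce.

Positive harmonic functions in the plane slit along a geometric sequence of intervals go back to Kjellberg [13]; see also [1, 19]. Baernstein [2] and Fryntov [7] proved extremal properties of periodic sets among relatively dense subsets of the line. Theorem 3.5 is an analogue for dilations in place of translations. To our knowledge it is new, as are the last two columns of the table.

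Section 2 relates GMRES to a reduced spectrum. Section 3 solves the extremal problem. Section 4 proves the entries of the table, and Section 5 concludes.

## 2. Spectral analysis of the preconditioned matrices

For a compact set $E\subset(0,\infty)$, let
$$
e_k(E)=\min\Big\{\max_E|\varphi|:\ \deg\varphi\le k,\ \varphi(0)=1\Big\}.
$$
If $\Lambda$ has $k+1$ points, Lagrange interpolation gives
$$
\frac1{e_k(\Lambda)}=\sum_{\mu\in\Lambda}l_\mu,\qquad l_\mu=\prod_{\nu\in\Lambda\setminus\{\mu\}}\Big|1-\frac\mu\nu\Big|^{-1}. \tag{2}
$$
By the alternation theorem, every infinite $E$ contains such a set with $e_k(\Lambda)=e_k(E)$. For an interval,
$$
\frac{1}{e_k([a,1])}=\cosh\Big(k\log\frac{1+\sqrt a}{1-\sqrt a}\Big). \tag{3}
$$

### 2.1. Residual bounds

Define
$$
\begin{aligned}
Z&=S,&\Phi&=\hat P^{-1}Z&&(i=2,4),\\
Z&=\begin{pmatrix}P&A_2^T\\A_2&I\end{pmatrix},&\Phi&=\operatorname{diag}(\hat P,I)^{-1}Z&&(i=1,3).
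\end{aligned}
$$
In the second case, $(y;z)^TZ(y;z)=y^TSy+\|A_2y+z\|^2$, so $Z\preceq2\operatorname{diag}(P,I)$. Since $\|A_2\|\le1$, in both cases $c\kappa^{-1}I\preceq Z\preceq2I$, and $\operatorname{cond}(\mathcal A)\le C\kappa$. The matrix $\Phi$ has positive eigenvalues and is self-adjoint in the inner product defined by $Z$.

**Lemma 2.1.** *For admissible matrices and $i=1,2,3,4$, the following hold.*

*(i) If $\deg\psi\le k$ and $\psi(0)=1$, then for every $b\neq0$,*
$$
\mathrm{RES}_{k+1}\le C\kappa^{3/2}\max_{\mu\in\sigma(\Phi)}(1+\mu)|\psi(\mu)| .
$$

*(ii) If $\Lambda\subset\sigma(\Phi)$ has $k+1$ points, then $\mathrm{RES}_k\ge c\kappa^{-1/2}e_k(\Lambda)$ for some $b$.*

*Proof.* GMRES minimizes the norm of $r=\mathcal A\,\varphi(\mathcal M_i^{-1}\mathcal A)\,\mathcal A^{-1}\tilde b$ over polynomials with $\varphi(0)=1$ and degree at most the step number. For $i=2,4$, order the unknowns as $(\delta_1;\delta_2;x)$. Block multiplication, as in [11, Theorem 3.5], gives
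$$
\mathcal M_i^{-1}\mathcal A=\begin{pmatrix}I&\Psi\\0&\Phi\end{pmatrix}.
$$
For $i=1,2,3,4$, respectively, $\Psi$ equals
$$
(A_1,0),\qquad(A_1;A_2),\qquad(A_1,0)(I-\Phi),\qquad(A_1(I-\Phi);A_2).
$$

*Proof of (i).* With $\varphi(\mu)=(1-\mu)\psi(\mu)$,
$$
\varphi(\mathcal M_i^{-1}\mathcal A)=\begin{pmatrix}0&-\Psi\psi(\Phi)\\0&(I-\Phi)\psi(\Phi)\end{pmatrix}.
$$
Its norm is at most $C(\|\psi(\Phi)\|+\|\Phi\psi(\Phi)\|)$. The claim follows because $Z^{1/2}\Phi Z^{-1/2}$ is symmetric, $\operatorname{cond}(Z^{1/2})\le C\kappa^{1/2}$ and $\operatorname{cond}(\mathcal A)\le C\kappa$.

*Proof of (ii).* We use Greenbaum's worst-case weights [8]. Let $\Pi(r_1;r_2;r_3)$ be $r_2-A_2^Tr_3$ for $i=2,4$ and $(r_2;r_3)$ for $i=1,3$. The block form gives
$$
\Pi r=Z\varphi(\Phi)Z^{-1}\Pi\tilde b .
$$
Take $Z$-orthonormal eigenvectors $v_\mu$, $\mu\in\Lambda$, and set $y=\sum_\mu(e_k(\Lambda)l_\mu)^{1/2}v_\mu$. Then $y^TZy=1$.

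For $i=2,4$, choose $b_1=A_1P^{-1}Sy$ and $b_2=0$. For $i=1,3$, write $Zy=(f;b_2)$ and choose $b_1=A_1P^{-1}f$. In both cases $\Pi\tilde b=Zy$. The inequalities $S\preceq P$ and $Z\preceq2\operatorname{diag}(P,I)$ give $\|b\|^2\le2$, and hence $\|\tilde b\|\le2$.

If $\deg\varphi\le k$ and $\varphi(0)=1$, interpolation and the Cauchy–Schwarz inequality give
$$
e_k(\Lambda)\le\sum_\mu e_k(\Lambda)\,l_\mu|\varphi(\mu)|\le\|Z^{1/2}\varphi(\Phi)y\|\le C\kappa^{1/2}\|\Pi r\|\le C\kappa^{1/2}\|r\|. \qquad\square
$$

### 2.2. The attainable eigenvalues

For $t>0$, put
$$
B(t)=[\gamma t,t]\quad(i=2,4),\qquad B(t)=\{\mu:0\le(\mu-1)(\mu-t)\le\beta t\}\quad(i=1,3).
$$
The roots of $(\mu-1)(\mu-t)=\beta t$ have sum $1+t$ and product $\gamma t$, and the larger one is at least $\max(1,t)$. Hence, for $i=1,3$,
$$
\begin{aligned}
[\gamma t,t]&\subset B(t)\subset\big[\tfrac{\gamma t}{1+t},t\big]\cup[1,1+t]&&(t\le1),\\
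[\gamma,1]\cup[t,t+\beta]&\subset B(t)\subset\big[\tfrac{\gamma t}{1+t},1\big]\cup[t,1+t]&&(t\ge1).
\end{aligned}\tag{4}
$$

**Lemma 2.2.** *Let $t_1\le\dots\le t_n$ be the eigenvalues of $\hat P^{-1}P$.*

*(i) For every admissible $A_2$, we have $\sigma(\Phi)\subset\bigcup_jB(t_j)$.*

*(ii) Given one point $\mu_j\in B(t_j)$ for each $j$, there is an admissible $A_2\in\mathbb R^{n\times n}$ such that every $\mu_j$ lies in $\sigma(\Phi)$.*

*Proof of (i).* For $i=2,4$, apply the Courant–Fischer theorem to $\gamma P\preceq S\preceq P$.

For $i=1,3$, the point $1$ lies in every $B(t)$. If $\mu\ne1$ is an eigenvalue of $\Phi$, elimination of the last block shows that it is also an eigenvalue of $\hat P^{-1}(P+Q/(\mu-1))$. The matrix in parentheses lies between $P$ and $\theta P$, where $\theta=1+\beta/(\mu-1)$. Thus $\mu$ lies between $t_j$ and $\theta t_j$ for some $j$. (If $\theta<0$, this follows from $0<\mu\le t_j$.) This says that $\mu\in B(t_j)$.

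*Proof of (ii).* Choose $X$ with $X^TPX=I$ and $X^T\hat PX=\operatorname{diag}(1/t_j)$. For $\beta_j\in[0,\beta]$, the matrix $A_2=\operatorname{diag}(\sqrt{\beta_j})X^{-1}$ is admissible. For $i=2,4$, the eigenvalues of $\Phi$ are $(1-\beta_j)t_j$. For $i=1,3$, they are the roots of $(\mu-1)(\mu-t_j)=\beta_jt_j$. The $\beta_j$ can be chosen independently. $\square$

### 2.3. A rounded choice of $\hat P$

Let $\hat P_0$ have the same eigenvectors as $P$, with each eigenvalue $\lambda\in(K^{-j-1},K^{-j}]$ replaced by $K^j\lambda$. With $J=\lfloor\log_K\kappa\rfloor+1$, we have
$$
\operatorname{cond}(\hat P_0)\le K,\qquad\hat P_0\succeq P,\qquad\sigma(\hat P_0^{-1}P)\subset\{1,K^{-1},\dots,K^{1-J}\}. \tag{5}
$$
By Lemma 2.2(i), for every admissible $A_2$,
$$
\sigma(\hat P_0^{-1}S)\subset E_J:=\bigcup_{j=0}^{J-1}K^{-j}[\gamma,1]. \tag{6}
$$
For $J\ge2$, this set has gaps exactly when $K\gamma>1$. We will show that multiples of $\hat P_0$ attain the last two columns of the table.

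## 3. An extremal problem for the Green function

Let $E\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Let $g_E$ be its Green function with pole at infinity and $\omega_E$ its equilibrium measure. We use the following standard facts [18]. The function $g_E$ is continuous on $\mathbb C$, vanishes on $E$, and is positive and harmonic elsewhere. If $E'\subset E$, then $g_E\le g_{E'}$ and $\omega_E|_{E'}\le\omega_{E'}$. Finally,
$$
g_E(z)-g_E(0)=\int\log\Big|1-\frac zt\Big|\,d\omega_E(t),\qquad e_k(E)\ge e^{-kg_E(0)}. \tag{7}
$$

We call $E$ *thick* if the ratio of the endpoints is at least $1/\gamma$ for each component and at most $K\gamma$ for each gap between consecutive components. The sets $E_J$ are thick.

If $K\gamma\le1$, every thick set is an interval, and we put $\rho=1/2$. In Lemmas 3.1–3.4 we assume that $D:=K\gamma>1$, and we write
$$
L=\log K,\qquad\ell=\log(1/\gamma),\qquad d=\log D=L-\ell .
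$$

### 3.1. The exponent

Let $\vartheta(x)=\prod_{j\ge1}(1-K^{-j}x)(1-K^{-j}/x)$. This function is positive on $(1/K,K)$ and satisfies $\vartheta(1/x)=\vartheta(x)$.

**Lemma 3.1.** *There is a number $\xi\in(\sqrt D,D)$ such that*
$$
\int_1^D\frac{x-\xi}{\sqrt{x(x-1)(D-x)}}\ \frac{\vartheta(x/\xi)}{\sqrt{\vartheta(x)\vartheta(x/D)}}\,dx=0. \tag{8}
$$

*Proof.* The integral is continuous in $\xi$ and negative at $\xi=D$. At $\xi=\sqrt D$ it has the form $\int_1^DF(x)\sqrt x\,dx/x$, where $F(D/x)=-F(x)$ and $F>0$ on $(\sqrt D,D)$. It is therefore positive there. $\square$

Fix such a root and set
$$
\rho=\frac12-\log_K\frac{\xi}{\sqrt D},\qquad\text{so that}\qquad\frac{\ell}{2L}<\rho<\frac12. \tag{9}
$$
Theorem 3.5 will show that the root is unique. The next construction is a Schwarz–Christoffel integral of the kind used for comb maps [6].

**Lemma 3.2.** *Let $E_*=\bigcup_{j\in\mathbb Z}K^j[\gamma,1]$. There is a continuous function $u$ on $\mathbb C$ with $u(\bar z)=u(z)$ and $u(Kz)=K^\rho u(z)$ that has the following properties.*

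*(i) It vanishes on $E_*\cup\{0\}$, is harmonic elsewhere, and is positive at all other real points.*

*(ii) The $L$-periodic function $w(s)=e^{-\rho s}u(e^s)$ is nondecreasing on $[0,y_*]$ and nonincreasing on $[y_*,d]$ for some $y_*$. It vanishes on $[d,L]$.*

*Proof.* Let $f(z)=(z-\xi)/\sqrt{(z-1)(z-D)}$ be the branch that is holomorphic off $[1,D]$ and has $f(\infty)=1$. It is positive on $\mathbb R\setminus[1,D]$, and $f(0)=\xi/\sqrt D$. On $\mathbb C\setminus[0,\infty)$ define
$$
\chi(z)=\sqrt{-z}\ \prod_{j\ge1}f(K^jz)\prod_{j\ge0}\frac{f(K^{-j}z)}{f(0)},\qquad u(z)=\operatorname{Re}\int_0^z\chi(\zeta)\,\frac{d\zeta}\zeta,
$$
where the path starts along the negative axis. The products converge geometrically. Shifting their indices gives $\chi(Kz)=\sqrt K\chi(z)/f(0)=K^\rho\chi(z)$. Hence the integral converges at $0$, and $u(Kz)=K^\rho u(z)$. The singularities of $\chi$ are integrable and $u(\bar z)=u(z)$, so $u$ extends continuously to $\mathbb C$. On the negative axis $\chi>0$, and so $u>0$ there.

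The boundary values of $\chi$ on $E_*$ are purely imaginary. Thus $u$ is constant on each component of $E_*$. On $(1,D)$ they are real, and $\chi(x)/x$ equals $-1/f(0)$ times the integrand in (8). By reflection, $u$ is harmonic across $(1,D)$, and (8) gives
$$
u(1)=u(D)=u(K)=K^\rho u(1).
$$
Therefore $u=0$ on $E_*$.

In the upper half-plane, $\arg f$ is the Poisson integral of the function equal to $\pi/2$ on $(1,\xi)$, to $-\pi/2$ on $(\xi,D)$, and to $0$ elsewhere. The dilates $K^j(1,D)$ are disjoint. Also, $\arg\sqrt{-z}$ has boundary values $-\pi/2$ on the positive axis and $0$ on the negative axis. Hence $-\pi\le\arg\chi\le0$, so $\operatorname{Im}\chi\le0$ in the upper half-plane. The Cauchy–Riemann equations then give $\chi'\le0$ on $(1,D)$.

Consequently $u(e^s)$, whose derivative is $\chi(e^s)$, is concave on $[0,d]$. It is nonconstant and vanishes at both ends, so it is positive inside. This completes (i). For $\lambda>0$, the function $u(e^s)-\lambda e^{\rho s}$ is also concave. Thus $\{s\in[0,d]:w(s)>\lambda\}$ is an interval, which proves (ii). $\square$

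### 3.2. Comparison with the periodic set

For functions on $\mathbb R$, define
$$
\mathcal Lv(s)=\int_0^\infty\big[v(s+t)+v(s-t)-2v(s)\big]\mathcal J(t)\,dt,\qquad\mathcal J(t)=\frac{\cosh(t/2)}{\sinh^2(t/2)} .
$$
For $t>0$ we have $\mathcal J(t)=2\sum_{j\ge0}(2j+1)e^{-(j+1/2)t}$. Since $\rho<1/2$, both functions $e^{\pm\rho t}\mathcal J(t)$ are decreasing and decay exponentially.

**Lemma 3.3.** *Let $V$ be continuous on $\mathbb C$ and harmonic off $[0,\infty)$, with $V(\bar z)=V(z)$ and $V(z)=O(1+|z|^\rho)$. Then $V(\zeta^2)$ is the Poisson integral of its boundary values in $\operatorname{Im}\zeta>0$. If $V$ is also harmonic near $e^{s_0}$, then $\mathcal L(V\circ\exp)(s_0)=0$.*

*Proof.* The first claim follows from the Phragmén–Lindelöf principle, since $2\rho<1$. By symmetry, the normal derivative of $V(\zeta^2)$ vanishes at $y_0=e^{s_0/2}$. In terms of the Poisson integral, this reads
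$$
\mathrm{p.v.}\int_{\mathbb R}\frac{V(y^2)-V(y_0^2)}{(y-y_0)^2}\,dy=0 .
$$
The substitutions $y=\pm y_0e^{t/2}$ turn the left side into $\mathcal L(V\circ\exp)(s_0)/(2y_0)$. $\square$

A thick set need not contain a long piece of any dilate of $E_*$, so monotonicity in the set is not enough. Instead we fit the profile $w$ into each gap separately.

**Lemma 3.4.** *Let $(s_j^-,s_j^+)$ be finitely many intervals of length at most $d$, at mutual distance at least $\ell$. Put*
$$
W(s)=\min\{w(s-s_j^-),\ w(s-s_j^++d)\}\quad\text{on }(s_j^-,s_j^+),
$$
*and $W=0$ elsewhere. Then $U(s)=e^{\rho s}W(s)$ is continuous, and $\mathcal LU(s_0)\in[-\infty,0]$ at every point $s_0$ of these intervals.*

*Proof.* Continuity follows from $w(0)=w(d)=0$. Let $s_0\in(s_j^-,s_j^+)$. By Lemma 3.2(ii), at least one of the following holds:

- (a) $W(s_0)=w(s_0-s_j^-)$ and $s_0-s_j^-\le y_*$;
- (b) $W(s_0)=w(s_0-s_j^++d)$ and $s_0-s_j^++d\ge y_*$.

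Let $\tilde w$ be the corresponding translate of the periodic function $w$. Then $\tilde w(s_0)=W(s_0)$, and $W\le\tilde w$ near $s_0$. We claim that
$$
\int_0^TW(s_0\pm t)\,dt\le\int_0^T\tilde w(s_0\pm t)\,dt\qquad\text{for all }T>0. \tag{10}
$$
The proof uses only the shape of $w$ described in Lemma 3.2(ii), and cases (a) and (b) are mirror images. We therefore assume (a).

Fix $0<\lambda<\max w$. Write $\{s\in[0,d]:w(s)>\lambda\}=(y_1,d-y_2)$ and $\Delta=d-y_1-y_2$. The set $\tilde O=\{\tilde w>\lambda\}$ consists of intervals of length $\Delta$, repeated with period $L$. The set
$$
O=\{W>\lambda\}=\bigcup_m(s_m^-+y_1,\ s_m^+-y_2)
$$
consists of intervals, some possibly empty, of length at most $\Delta$ and at mutual distance at least $L-\Delta$.

An interval of length at most $L$ either meets at most one component of $O$ or contains a whole gap of $O$. In both cases it meets $O$ in measure at most $\Delta$. Hence an interval of length $mL+T'$, with $0\le T'<L$, meets $O$ in measure at most
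$$
m\Delta+\min(T',\Delta). \tag{11}
$$
For $\tilde O$, this measure equals (11) whenever the interval starts at a left endpoint of a component or ends at a right endpoint.

Now $y=s_j^-+y_1$ is a left endpoint of a component of $\tilde O$, and $y'=s_j^--\ell-y_2$ is the preceding right endpoint. Neither set meets $[y',y]$. If $s_0>y$, then (a) gives $W(s_0)=\tilde w(s_0)>\lambda$, so both sets contain $(y,s_0]$. Thus $O$ and $\tilde O$ agree on $[y',\max(y,s_0)]$.

Apply (11) to intervals starting at $y$ and to intervals ending at $y'$. It follows that $O$ has no more measure than $\tilde O$ in any interval with endpoint $s_0$. Integration over $\lambda$ proves (10).

The function $e^{\rho s}\tilde w(s)$ is a multiple of a translate of $u(e^s)$. By Lemma 3.3, $\mathcal L$ annihilates it at $s_0$. Therefore
$$
\mathcal LU(s_0)=e^{\rho s_0}\sum_\pm\int_0^\infty(W-\tilde w)(s_0\pm t)\,e^{\pm\rho t}\mathcal J(t)\,dt .
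$$
Each weight decreases to zero, so it is a positive superposition of indicators of intervals $(0,T)$. The positive part of each integrand is integrable, because $W\le\tilde w$ near $s_0$. Tonelli's theorem and (10) show that both integrals are nonpositive. $\square$

**Theorem 3.5.** *Let $K>1$ and $0<\gamma<1$.*

*(i) Every thick set satisfies $g_E(0)\le C(\min E/\max E)^\rho$.*

*(ii) For every $J\ge1$, we have $g_{E_J}(0)\ge c\,(\min E_J)^\rho$.*

*Proof.* By scaling, assume $\max E=1$. Put $a=\min E\le\gamma$ and $g=g_E$. If $K\gamma\le1$, then $g(0)=\log\frac{1+\sqrt a}{1-\sqrt a}\asymp\sqrt a$, and both claims hold. Assume now that $K\gamma>1$.

*Proof of (i).* Put $G(s)=g(e^s)-g(0)$. By (7), $G\le0$ on $\log E$ and on $(-\infty,\log a]$. Since $[\gamma,1]\subset E$, we have $G(s)\le C+s$ for $s\ge0$.

Construct $U$ by Lemma 3.4 from the gaps of $\log E$ and the extra interval $(0,d)$. On the latter, $U(s)=u(e^s)$. For $t\ge\ell$ we have $\mathcal J(t)\asymp e^{-t/2}$. Hence there is a constant $M$, depending only on $K$ and $\gamma$, such that
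$$
\int_0^\infty(G-MU)(s)\,\mathcal J(s-s_0)\,ds<0\qquad\text{for all }s_0\le-\ell. \tag{12}
$$

Suppose that $v=G-MU$ is positive somewhere on $(-\infty,0]$. Its maximum on this half-line is then attained at a point $s_0\le-\ell$ in a gap of $\log E$. We have
$$
\mathcal Lv(s_0)=\int_{\mathbb R}\big(v(s)-v(s_0)\big)\mathcal J(s-s_0)\,ds<0,
$$
because the integrand is nonpositive for $s\le0$, and the integral over $s>0$ is negative by (12). On the other hand, Lemmas 3.3 and 3.4 give $\mathcal Lv(s_0)=-M\mathcal LU(s_0)\ge0$. This is a contradiction.

Thus $G\le MU\le Ce^{\rho s}$ for $s\le0$. Together with the bound for $s\ge0$, this gives $g(x)-g(0)\le Cx^\rho$ for all $x\ge0$. The Poisson formula of Lemma 3.3 then yields
$$
g(-a)-g(0)\le\frac C\pi\int_{\mathbb R}\frac{\sqrt a\,|y|^{2\rho}}{y^2+a}\,dy\le Ca^\rho. \tag{13}
$$

It remains to bound $g(0)$ by this difference. For $x\in[a,a/\gamma]\subset E$, (7) gives $g(0)=-\int\log|1-x/t|\,d\omega_E(t)$. For $t\ge a$, the mean of $-\log|1-x/t|$ over these $x$ is at most $Ca/t$. Indeed, for $t\le2a/\gamma$ this follows from integrability of the logarithm, and for larger $t$ from $-\log(1-x/t)\le2x/t$. Hence
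$$
g(0)\le C\int\frac at\,d\omega_E(t)\le C\int\log\Big(1+\frac at\Big)d\omega_E(t)=C\big(g(-a)-g(0)\big).
$$
Now (13) proves (i).

*Proof of (ii).* Let $E=E_J$. By Lemma 3.3, $u\ge0$ on $\mathbb C$. It is harmonic wherever it is nonzero, so it is subharmonic. On $|z|=2$ we have $g\ge g_{[0,1]}\ge cu$, and on $E_J$ both $g$ and $u$ vanish. The maximum principle gives $g\ge cu$ for $|z|\le2$. By the scaling law for $u$, it follows that $g(-a)\ge ca^\rho$. Harnack's inequality in the disc $|z+a|<2a$ gives $g(0)\ge g(-a)/3$. $\square$

In particular, $g_{E_J}(0)\asymp K^{-J\rho}$ whichever root of (8) in $(\sqrt D,D)$ was chosen. So that root is unique.

**Corollary 3.6.** *With $a=\min E_J$, we have $e_k(E_J)\le Ck^4a^{-1}\exp(-cka^\rho)$ for all $k\ge1$.*

*Proof.* For $K\gamma\le1$, use (3). Otherwise let $\omega=\omega_{E_J}$. On each component $I$ of $E_J$, the measure $\omega$ is dominated by the arcsine measure of $I$. Therefore, for real $x$,
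$$
\int|x-t|^{-1/4}d\omega(t)\le C\sum_I|I|^{-1/4}\le Ca^{-1/4}.
$$
Choose $a=x_0<\dots<x_k=1$ with $\omega([x_{j-1},x_j])=1/k$, and let $\psi(x)=\prod_{j=1}^{k-1}(1-x/x_j)$.

Let $x\in E_J\cap[x_{m-1},x_m]$. Pair each root with the adjacent subinterval on the side away from $x$. This gives
$$
\sum_{j=1}^{k-1}\log|x-x_j|\le k\int\log|x-t|\,d\omega(t)-k\int_{x_{m-1}}^{x_m}\log|x-t|\,d\omega(t).
$$
By Jensen's inequality, the last term, including its sign, is at most $4\log(Cka^{-1/4})$. Since $x_k=1$, we also have $\sum_{j<k}\log x_j\ge k\int\log t\,d\omega(t)$. Now (7) gives $|\psi(x)|\le Ck^4a^{-1}e^{-kg_{E_J}(0)}$, and Theorem 3.5(ii) applies. $\square$

**Example 3.7.** Let $K\gamma>1$. On $[1/D,D]$ we have $\vartheta(D)\le\vartheta\le1$, and $\vartheta(D)\ge\prod_{j\ge1}(1-\gamma^j)^2$. Equation (8) expresses $\xi$ as a weighted mean of $x$. Without the $\vartheta$-factors, this mean would be $D\mathsf E/\mathsf K$, where $\mathsf K$ and $\mathsf E$ are the complete elliptic integrals with parameter $1-1/D$. Since $K^\rho=\gamma^{-1/2}D/\xi$, we get
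$$
\vartheta(D)^2\le\sqrt\gamma\,K^\rho\,\mathsf E/\mathsf K\le\vartheta(D)^{-2}.
$$
For fixed $\gamma$, this gives $\rho=(\log\log K+O(1))/\log K$ as $K\to\infty$. For $\gamma=0.1$ and $K=10^4$, we have $\mathsf K\approx4.841$, $\mathsf E\approx1.002$ and $\vartheta(D)\approx0.900$, so $0.27<\rho<0.32$.

## 4. Worst-case iteration counts

All the lower bounds use the test matrices
$$
A_1=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_n}),\qquad\lambda_j=\kappa^{-(n-j)/(n-1)} . \tag{14}
$$
Let $\hat P$ be admissible and put $\tau=1/\|\hat P\|$. By the Courant–Fischer theorem, the ordered eigenvalues of $\hat P^{-1}P$ satisfy
$$
\tau\lambda_j\le t_j\le K\tau\lambda_j. \tag{15}
$$

**Lemma 4.1.** *Fix $k\ge1$ and $1<h\le\kappa$. For all sufficiently large $n$, the following holds for every admissible $\hat P$. There are $k+1$ indices $j$ with $\kappa\lambda_j\le h$, and distinct points $\mu_j\in[\gamma t_j,t_j]$, whose set $\Lambda$ satisfies*
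$$
e_k(\Lambda)\ge\tfrac12\exp(-Ckh^{-\rho}).
$$

*Proof.* Let $C$ be $K^\rho$ times the constant in Theorem 3.5(i). Suppose that the claim fails along a sequence of matrices $\hat P$ with $n\to\infty$. For the indices with $\kappa\lambda_j\le h$, put $y_j=\kappa t_j/\tau\in[1,Kh]$. Along a subsequence, the empirical probability measures of the $y_j$ converge weakly. Let $Y$ be the support of the limit.

Every neighborhood of a point $x\in[1,h]$ eventually contains a fraction of the numbers $\kappa\lambda_j$ that is bounded away from zero. By (15), $Y$ therefore meets $[x,Kx]$.

Put $E=\bigcup_{y\in Y}[\gamma y,y]$. This compact set has components of endpoint ratio at least $1/\gamma$, so there are finitely many of them. A gap has the form $(y,\gamma y')$, where $y<y'$ are consecutive points of $Y$. If $y'>Ky$, then $y<h$, and $[x,Kx]$ misses $Y$ for $x$ slightly larger than $y$. This is impossible, so $E$ is thick. Also $\max E/\min E\ge h/K$. By (7) and Theorem 3.5(i),
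$$
e_k(E)\ge\exp(-Ckh^{-\rho}).
$$

Choose $k+1$ points of $E$ with the same value of $e_k$. Each has the form $\theta y$ with $\theta\in[\gamma,1]$ and $y\in Y$. The number of $y_j$ in any neighborhood of $y$ tends to infinity. We can thus approximate the chosen points by points $\theta y_j$ with distinct indices. The expression (2) is continuous and invariant under scaling, so the claim holds for large $n$ in the subsequence. This is a contradiction. $\square$

### 4.1. The optimal exponent

**Theorem 4.2.** *Fix $K>1$ and $0<\gamma<1$. For $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/\kappa$,*
$$
N_2\asymp N_4\asymp\kappa^\rho\log(1/\varepsilon),\qquad N_i^{\rm conv}\asymp\kappa^\rho\log(1/\varepsilon)\quad(i=1,2,3,4).
$$

*Proof of the lower bounds.* Given $k$, take (14) with $n$ large, and apply Lemma 4.1 with $h=\kappa/(2K)$. For $i=2,4$, the points $\mu_j$ lie in $B(t_j)$ for every admissible $\hat P$.

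For $i=1,3$, convergence of the stationary iteration for $A_2=0$ forces $t_n<2$, and so $\tau<2$. The selected indices then have $t_j\le1$ by (15). Hence $\mu_j\in B(t_j)$ by (4).

In all cases, Lemmas 2.2(ii) and 2.1(ii) provide $A_2$ and $b$ with
$$
\mathrm{RES}_k\ge c\kappa^{-1/2}\exp(-Ck\kappa^{-\rho}).
$$
Since $\kappa^{-1/2}\ge\varepsilon^{1/2}$ and $\kappa\ge\kappa_0$, this exceeds $\varepsilon$ whenever $k\le c\kappa^\rho\log(1/\varepsilon)$.

*Proof of the upper bounds.* Let $J$ be as in (5), so that $\min E_J\ge\gamma/\kappa$. By Corollary 3.6, there is a $k\le C\kappa^\rho\log(1/\varepsilon)$ with $2C_0\kappa^{3/2}e_k(E_J)\le\varepsilon$, where $C_0$ is the constant of Lemma 2.1(i). Let $\psi_0$ attain $e_k(E_J)$.

For $i=2,4$, take $\hat P=\hat P_0$. By (6) and Lemma 2.1(i), $k+1$ steps suffice.

For $i=1,3$, take $\hat P=\hat P_0/\tau$ with $\tau>0$ small, and put
$$
\psi(\mu)=\psi_0(\mu/\tau)(1-\mu)^{k+1}.
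$$
By (4), (5) and Lemma 2.2(i), each $\mu\in\sigma(\Phi)$ either lies in $[1,1+\tau]$, or lies in $(0,\tau]$ with $\mu/\tau$ within distance $\tau$ of $E_J$. As $\tau\to0$, the quantity $(1+\mu)|\psi(\mu)|$ is $O(\tau)$ in the first case and at most $e_k(E_J)+o(1)$ in the second. Both estimates are uniform in $A_2$. So $2k+2$ steps suffice for small $\tau$.

Both choices satisfy $\hat P\succeq P$. Under this condition all four stationary iterations converge whenever $S$ is SPD [11, Corollary 2.3]. Since $N_i\le N_i^{\rm conv}$, the proof is complete. $\square$

The order in which $\hat P$ and $A_2$ are chosen matters. If $\hat P$ could depend on $A_2$, one could round $S$ instead of $P$. By Lemma 2.1(i), IBS2 would then terminate within $\log_K(\kappa/\gamma)+2$ steps.

### 4.2. The shifted choice

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, $N_i^{\rm shift}\asymp\kappa^{1/2}\log(1/\varepsilon)$ for $i=1,2,3,4$. Hence shifts have optimal order among convergent splittings if and only if $K\gamma\le1$.*

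*Proof.* The shift $\alpha=1/(K-1)$ is admissible. By Lemma 2.2(i) and (4), it gives $\sigma(\Phi)\subset[c/\kappa,2]$. The upper bound follows from (3) and Lemma 2.1(i).

For the lower bound, take (14) and $A_2=0$. Then $\sigma(\Phi)$ contains every $t_j=\lambda_j/(\lambda_j+\alpha)$. Admissibility gives $t_n/t_1\ge\kappa/K$, while $t_{j+1}/t_j\le\kappa^{1/(n-1)}$. As $n\to\infty$, the points $t_j/t_n$ thus become dense in $[K/\kappa,1]$, uniformly in $\alpha$.

Given $k$, take $n$ large. By (2), (3) and Lemma 2.1(ii), some $b$ has $\mathrm{RES}_k\ge c\kappa^{-1/2}\exp(-Ck\kappa^{-1/2})$. We conclude as in Theorem 4.2. $\square$

### 4.3. IBS1 and IBS3 without the convergence condition

Put $g_0=\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma}$.

**Theorem 4.4.** *Under the assumptions of Theorem 4.2, for $i=1,3$,*
$$
(1-o(1))\,\frac{\log_K\kappa}{g_0}\,\log\frac1{\kappa^{2/3}\varepsilon}\ \le\ N_i\ \le\ \frac{\log_K\kappa+2}{g_0}\,\log\frac{\kappa^2}\varepsilon ,
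$$
*where $o(1)\to0$ as $\kappa\to\infty$, uniformly in $\varepsilon$. In particular, $N_i\asymp\log\kappa\,\log(1/\varepsilon)$. The two bounds are asymptotically equal if also $\log(1/\varepsilon)/\log\kappa\to\infty$.*

*Proof of the upper bound.* Take $\hat P=\hat P_0/\tau$, now with $\tau$ large. Let $\psi_0$ attain $e_k([\gamma,1])\le2e^{-kg_0}$, and put
$$
\psi(\mu)=\psi_0(\mu)\prod_{j=0}^{J-1}\Big(1-\frac{\mu K^j}\tau\Big)^{k+2}.
$$
By (4), (5) and Lemma 2.2(i), as $\tau\to\infty$ the set $\sigma(\Phi)$ lies in the union of $[\gamma-o(1),1]$ and the intervals $[\tau K^{-j},\tau K^{-j}+1]$, uniformly in $A_2$.

On the latter intervals, $(1+\mu)|\psi(\mu)|=O(\tau^{k+1}\tau^{-k-2})$. On the former it is at most $4e^{-kg_0}+o(1)$. Take $k=\lceil g_0^{-1}\log(C\kappa^{3/2}/\varepsilon)\rceil$ and then $\tau$ large. By Lemma 2.1(i), $(J+1)(k+2)$ steps suffice. For $\kappa\ge\kappa_0$ this gives the stated bound.

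*Proof of the lower bound.* Fix $0<\eta<1$ and put $h=\exp\sqrt{\log\kappa}$. Let $\kappa$ be large in terms of $\eta$, $K$ and $\gamma$. Given $k\ge1$, take (14) with $n$ large. We show that for every admissible $\hat P$ there are $A_2$ and $b$ with
$$
\mathrm{RES}_k\ge\kappa^{-2/3}\exp\Big(-(1+3\eta)^2\frac{g_0k}{\log_K\kappa}\Big). \tag{16}
$$
Since $\eta$ is arbitrary, this proves the lower bound. Let $\tau$ be as in (15).

*Case 1: $K\tau h\le\kappa$.* The indices in Lemma 4.1 have $t_j\le1$. As in Theorem 4.2, we obtain $\mathrm{RES}_k\ge c\kappa^{-1/2}\exp(-Ckh^{-\rho})$. This implies (16), because $h^\rho/\log\kappa\to\infty$.

*Case 2: $K\tau h>\kappa$.* Put
$$
R=\Big\lfloor\frac{\log_K(\kappa/(Kh^2))}{1+2\eta}\Big\rfloor\ge\frac{\log_K\kappa}{1+3\eta},\qquad m=\lceil k/R\rceil,\qquad m_0=\lceil(1+\eta)m\rceil .
$$
For $r=0,\dots,R-1$, let group $r$ consist of the indices with $\lambda_j\in K^{-(1+2\eta)r}[K^{-\eta},1]$. All these indices have $\kappa\lambda_j\ge Kh^2$, and hence $t_j\ge h$. For large $n$, each group has at least $m+m_0+1$ members.

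In each group, choose $m$ indices $j_1<\dots<j_m$ and assign to them the *high nodes* $t_{j_\nu}+\beta\nu/m$, $\nu=1,\dots,m$. To $m_0+1$ unused indices of group $0$, assign the *low nodes*, namely the extremal points on $[\gamma,1]$ of the Chebyshev polynomial of degree $m_0$. By (4) and Lemma 2.2(ii), all these nodes lie in $\sigma(\Phi)$ for some admissible $A_2$. We estimate the sum (2) for their set $\Lambda$.

For large $\kappa$, we have $1+1/h\le K^{\eta/2}$. By (15), two high nodes in one group then have ratio at most $K^3$. Two high nodes in groups $r\ne r'$ have ratio at least $K^{\eta|r-r'|/2}$. Let $\mu$ be the $\nu$th high node of a group. The product $1/l_\mu$ splits into three parts.

- The other high nodes of the same group contribute at least
$$
\Big(\frac{\beta}{mK^3\mu}\Big)^{m-1}(\nu-1)!\,(m-\nu)!\ge(c/\mu)^m .
$$
- The high nodes of other groups contribute at least $c_\eta^m$, where $c_\eta=\prod_{j\ge1}(1-K^{-\eta j/2})^2>0$.
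- The low nodes contribute at least $(\mu/2)^{(1+\eta)m}$.

Since $\mu\ge h$, we get $1/l_\mu\ge(c\,c_\eta h^\eta/4)^m\ge2^m$ for large $\kappa$. So the high nodes contribute at most $Rm2^{-m}\le R$ to (2).

By (2) and (3), the low nodes contribute at most
$$
\cosh(m_0g_0)\,(1-1/h)^{-Rm}\le e^{(m_0+\eta m)g_0},
$$
where we used $R/h\to0$. With $k'=Rm+m_0\ge k$, it follows that
$$
\frac1{e_{k'}(\Lambda)}\le CR\exp\big((1+2\eta)g_0k/R\big).
$$
Lemma 2.1(ii) and $\mathrm{RES}_k\ge\mathrm{RES}_{k'}$ now give (16). $\square$

## 5. Conclusions

We have found the order of the best worst-case GMRES count for the four IBS preconditioners when $\hat P$ has bounded condition number and is chosen from $A_1$ alone. No such choice makes the count independent of $\kappa$. Among convergent splittings, the shift proposed in [11] has optimal order exactly when $K\gamma\le1$. Beyond this threshold the exponent falls from $1/2$ to $\rho$, and no further.

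Confining the eigenvalues to the disc $|\mu-1|<1$ costs only a constant factor for IBS2 and IBS4. For IBS1 and IBS3 it raises the dependence on $\kappa$ from logarithmic to polynomial.

These results count outer steps with exact solves in exact arithmetic. The optimal matrices use the spectral decomposition of $P$ and, for IBS1 and IBS3, an extreme scaling. They show that the lower bounds cannot be improved. We claim no saving in running time for them and no stability in floating point.
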